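\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\opn}{o_{\mathrm{p}}}
\newcommand{\ohd}{o_{\mathrm{h}}}
\newcommand{\oex}{o_{\mathrm{e}}}

\title{A Short Proof of Asymptotic Exactness\\ in Scheduling Public Safety Power Shutoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A utility that schedules public safety power shutoffs (PSPSs) over $T$ days can treat its budget of $N$ shutoffs as a hard limit, or it can pay a penalty for each extra one. The main theorem of Lesage-Landry et al.\ states that the two problems are asymptotically equivalent per round. Its setting is an ergodic finite-state weather chain, a budget proportional to $T$, a bounded per-round cost, and a penalty above an explicit threshold. We give a short proof in this setting that covers all history-dependent policies. It consists of a two-case inequality for the penalty and one construction, which restarts a policy at regular intervals from a resampled past. The proof does not need stationarity, and it bounds the per-round gap by $O(T^{-1/4})$. Lastly, when the daily wildfire costs are uniformly bounded, we show that the realized per-round costs of the two optima also agree in the limit, almost surely.
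\end{abstract}

\section{Introduction}

A public safety power shutoff (PSPS) is an outage that a utility orders when the weather makes its lines likely to start a wildfire. \citet{LL} studied how to schedule PSPSs over $T$ days when $N$ of them are budgeted and each further one costs a penalty $\gamma$. They derived a threshold policy for a different problem, in which the budget can never be exceeded. Their main theorem (Theorem~2) justifies this substitution. It states that the penalized problem is an asymptotically exact relaxation of the hard-budget problem, per round and almost surely, if the weather is an ergodic stationary Markov chain, $N=\rho T$, and $\gamma$ exceeds a threshold $\alpha$. In all other cases it is still a relaxation.

In this work, we prove this theorem by comparing both problems with a single number: the least expected cost of a policy that calls at most $N+2$ PSPSs on average. Like the original proof, ours takes the per-round cost to be bounded. There are two steps:
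\begin{enumerate}
\item If $\gamma>\alpha$, the penalized optimum is at least this number (Lemma~\ref{lem:pen}).
\item If the chain is ergodic and $N=\rho T$, the hard-budget optimum exceeds this number by $O(T^{3/4})$. To see this, we make a policy forget its past and apply Chebyshev's inequality (Theorem~\ref{th:budget}).
\end{enumerate}
The theorem is then read off from one chain of inequalities.

\paragraph*{Related work.}
The only earlier proof known to us is that of \citet{LL}; our numbering and comments refer to its arXiv version. It goes through three lemmas and an intermediate theorem, and it imports the exact penalty theorem of \citet{Sinclair} and the strong law for Markov chains. It also leaves two gaps. First, its Lemma~1 infers that a policy pays no penalty from the fact that it meets the budget in expectation. The finite-horizon equality obtained in this way can fail (Section~\ref{sec:ex}). Second, its Lemmas~2 and~3 treat decisions given by a fixed function of the current weather, whereas the threshold policy also depends on the day, the previous decision, and the remaining budget. Our proof uses none of these results. The case distinction in our Lemma~\ref{lem:pen} is the usual exact penalty argument, as in \citep{Sinclair}, with slack in the budget taking the place of integrality.

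We now turn to the wider literature on budget constraints. \citet{RV} compared expected and sample-path constraints for time-average Markov decision processes. Asymptotically tight expected-budget relaxations are classical in revenue management \citep{GvR} and have been extended to dependent demand \citep{LRT}. \citet{Chen} allows a controlled Markov state, with time-invariant rewards and regularity conditions on a stationary linear program. Our setting combines switching costs with coefficients that change from day to day, and we solve no linear program.

The devices that we combine are known. Aiming slightly below a budget and then applying a tail bound appears, e.g., in \citep{HKS}. Cutting a dependent sequence into blocks goes back to \citet{Bernstein}. Resampling an input conditionally on its observed part is common in the analysis of online algorithms; see, e.g., \citep{GGPS}. The supplement in Section~\ref{sec:paths} uses Doeblin's coupling and the martingale of a dynamic program, as in \citep{Mandl,AGS}.

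Section~\ref{sec:model} sets out the model and the policy. Section~\ref{sec:analysis} analyzes them, with the whole proof of the main theorem in Section~\ref{sec:exact}. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:conc} concludes.

\section{PSPS Scenario}
\label{sec:model}

We use Scenario~1 of \citep{LL}. The weather $\XX_1,\XX_2,\ldots$ is a Markov chain $\mathcal{M}_\XX$ on a finite set $\mathcal{X}$. It has transition matrix $\mathbf{P}$ and is unaffected by the decisions. On day $t$, the operator sets $u_t=1$ to call a PSPS for day $t+1$ and $u_t=0$ otherwise, with $u_0=0$. A \emph{policy} $\uu=(u_1,\ldots,u_T)$ makes each $u_t$ a function of $\XX_1,\ldots,\XX_t$ and of a random seed independent of the weather.

Let $f_t:\mathcal{X}\to\{0,1\}$ indicate a high risk of ignition. Let $a_t,A_t,s_{1,t},s_{2,t}>0$ be the costs of an outage, a wildfire, de-energizing, and re-energizing. The decision of day $t$ costs
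\begin{equation}
\begin{aligned}
c_t(u_{t-1},u_t,\XX_{t+1})={}&a_{t+1}u_t+A_{t+1}f_{t+1}(\XX_{t+1})(1-u_t)\\
&+\max\{s_{1,t+1}(u_t-u_{t-1}),\,s_{2,t+1}(u_{t-1}-u_t)\}.
\end{aligned}
\label{eq:cost}
\end{equation}
We denote the realized cost, the expected cost, the number of PSPSs, and the overrun by
\[
C(\uu)=\sum_{t=1}^T c_t,\qquad r(\uu)=\E[C(\uu)],\qquad S(\uu)=\sum_{t=1}^T u_t,\qquad D(\uu)=\max\{0,S(\uu)-N\}.
\]

Let $\bar c_t$ be the maximum of the function $c_t$. In all asymptotic results we assume that the per-round cost is bounded, i.e., that for some constant $K$ and all $T$,
\begin{equation}
\sum_{t=1}^T\bar c_t\le KT.
\label{eq:bounded}
\end{equation}
This makes explicit the premise of the original proof that the per-round objective stays finite. Indeed, for an ergodic stationary chain, \eqref{eq:bounded} is equivalent to a uniform bound on $r(\uu)/T$, as one sees by evaluating $r$ on the two constant and the two alternating schedules. Without any such condition the theorem is false (Section~\ref{sec:ex}).

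The scheduling problem with penalty $\gamma>0$ is
\begin{equation}
\opn=\min_{\uu}\ r(\uu)+\gamma\E[D(\uu)],
\label{eq:pen}
\end{equation}
and the problem with a hard budget is
\begin{equation}
\ohd=\min_{\uu}\ r(\uu)\quad\text{subject to}\quad S(\uu)\le N\ \text{ on every sample path}.
\label{eq:hard}
\end{equation}
Conditioning on the seed shows that each minimum is attained by one of the finitely many deterministic policies.

The next proposition is the threshold policy that \citet{LL} adapted from \citep{AG}. We write it in forward time, with the terminal condition that matches~\eqref{eq:cost}.

\begin{proposition}
\label{prop:policy}
Let $g_{T+1}=0$ and, for $t\le T$ and $k\ge0$,
\[
g_t(k|u,\xx)=\sum_{\xi\in\mathcal{X}}\mathbf{P}_{\xx,\xi}\min_{v\in\{0,1\},\,v\le k}\Big\{\E[c_t(u,v,\XX_{t+1})\mid\XX_t=\xi]+g_{t+1}(k-v|v,\xi)\Big\}.
\]
On day $t$, with remaining budget $k$, $u_{t-1}=u$, and $\XX_t=\xx$, call a PSPS if and only if $k\ge1$ and
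\[
\E[f_{t+1}(\XX_{t+1})\mid\XX_t=\xx]\ge\frac{g_{t+1}(k-1|1,\xx)-g_{t+1}(k|0,\xx)+a_{t+1}+(1-u)s_{1,t+1}-us_{2,t+1}}{A_{t+1}}.
\]
This policy is optimal for~\eqref{eq:hard}.
\end{proposition}

Theorem~\ref{th:main} gives conditions under which this policy is also asymptotically optimal for~\eqref{eq:pen}.

\section{Analysis of the Policy}
\label{sec:analysis}

\subsection{Problem Reformulation}

\begin{proof}[Proof of Proposition~\ref{prop:policy}]
Problem~\eqref{eq:hard} is a finite-horizon dynamic program with state $(k,u_{t-1},\XX_t)$. The recursion for $g_t$ is its Bellman equation, averaged over $\XX_t$ given $\XX_{t-1}=\xx$. The threshold inequality says that $v=1$ attains the minimum.
\end{proof}

To compare~\eqref{eq:pen} with~\eqref{eq:hard}, we impose a budget $n$ in expectation only:
\begin{equation}
\oex(n)=\inf\{r(\uu):\E[S(\uu)]\le n\}.
\label{eq:exp}
\end{equation}
This value is nonincreasing in $n$, and $\oex(T)$ is the unconstrained minimum of $r$. The penalty threshold of \citep{LL} is
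\[
\alpha=\oex(N)-\oex(T).
\]
Allowing only deterministic policies would leave $\opn$ and $\ohd$ unchanged and could only increase $\alpha$. Theorem~\ref{th:main} therefore covers that convention too.

\subsection{Asymptotically Exact Relaxation}
\label{sec:exact}

We let $T\to\infty$ with $N=\rho T$ for a fixed $\rho\in(0,1)$. Because $\alpha$ depends on $T$, the penalty $\gamma$ may be a positive constant or any function of $T$ that is bounded away from zero. The constants in $O(\cdot)$ depend only on $K$, $\rho$, and $\mathbf{P}$. We begin with the penalty.

\begin{lemma}
\label{lem:pen}
If $\gamma>\alpha$, then every policy $\uu$ satisfies $r(\uu)+\frac{\gamma}{2}\E[D(\uu)]\ge\oex(N+2)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pen}]
If $\E[D(\uu)]\le2$, then $\E[S(\uu)]\le N+2$, so $r(\uu)\ge\oex(N+2)$. Otherwise, the left-hand side is at least $\oex(T)+\alpha=\oex(N)\ge\oex(N+2)$.
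\end{proof}

We next pass from an expected budget to a hard one. The chain is \emph{ergodic} if it is irreducible and aperiodic. The convergence theorem for finite chains \citep[Theorem~4.9]{LP} then provides a distribution $\mu$ and constants $\kappa>0$ and $\theta\in(0,1)$ such that
\begin{equation}
|(\mathbf{P}^j\phi)(\xx)-\mu\phi|\le\kappa\theta^j\qquad\text{for all }j\ge1,\ \xx\in\mathcal{X},\ \phi:\mathcal{X}\to[0,1].
\label{eq:mix}
\end{equation}
Thus the weather forgets its past. A policy need not: it may shut off for the whole season whenever the first day is risky. The proof below forces it to forget.

\begin{theorem}
\label{th:budget}
Suppose $\mathcal{M}_\XX$ is ergodic, \eqref{eq:bounded} holds, and $N=\rho T$. Then
\[
\oex(N+2)\le\oex(N)\le\ohd\le\oex(N+2)+O(T^{3/4}).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:budget}]
Only the last inequality needs proof. Any policy $\vv$ becomes feasible for~\eqref{eq:hard} if we skip the PSPSs that would exceed the budget. This changes nothing when $S(\vv)\le N$, and no schedule costs more than $KT$. Hence
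\begin{equation}
\ohd\le r(\vv)+KT\Pr[S(\vv)>N].
\label{eq:stop}
\end{equation}

Let $\uu$ be any policy with $\E[S(\uu)]\le N+2$, and let $m=\lceil T^{1/4}\rceil$. By~\eqref{eq:bounded}, some residue class $R$ of days modulo $m$ satisfies $\sum_{t\in R}\bar c_t\le KT/m$. Cut the horizon just before each day of $R$, which gives blocks of at most $m$ days. Define $\vv$ on the block starting on day $b$ as follows, using an independent seed for each block.
\begin{quote}
With probability $1/m$, call no PSPS in the block. Otherwise, draw a fictitious past $(\XX'_1,\ldots,\XX'_{b-1})$ from the conditional law of $(\XX_1,\ldots,\XX_{b-1})$ given $\XX_b$. Throughout the block, act as $\uu$ would, with a fresh seed, on the weather $(\XX'_1,\ldots,\XX'_{b-1},\XX_b,\XX_{b+1},\ldots)$.
\end{quote}
By the Markov property, the spliced weather has the same law as the true weather. So, given the second alternative, $v_t$ has the law of $u_t$, and for $t\notin R$ the triple $(v_{t-1},v_t,\XX_{t+1})$ has the law of $(u_{t-1},u_t,\XX_{t+1})$. The first alternative and the days in $R$ each add at most $KT/m$ to the expected cost. Therefore
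\[
r(\vv)\le r(\uu)+\frac{2KT}{m},\qquad \E[S(\vv)]\le\Big(1-\frac1m\Big)(N+2)\le N-\Big(\frac Nm-2\Big).
\]

If $t'\ge t+2m$, the block of $t'$ starts on a day $b>t+m$. The decision $v_{t'}$ depends only on that block's seed and on the weather from day $b$ on. With $\phi(\XX_b)=\E[v_{t'}\mid\XX_b]$, we thus have
\[
\E[v_{t'}\mid\XX_t,v_t]=(\mathbf{P}^{b-t}\phi)(\XX_t).
\]
By~\eqref{eq:mix}, this is within $\kappa\theta^m$ of a constant, so $\operatorname{Cov}(v_t,v_{t'})\le\kappa\theta^m$. At most $4mT$ ordered pairs have $|t-t'|<2m$. It follows that $\operatorname{Var}S(\vv)\le4mT+\kappa\theta^mT^2=O(mT)$. For large $T$, Chebyshev's inequality gives
\[
\Pr[S(\vv)>N]\le\frac{O(mT)}{(N/m-2)^2}=O(m^3/T)=O(T^{-1/4}).
\]
Now~\eqref{eq:stop} yields $\ohd\le r(\uu)+O(T^{3/4})$ uniformly in $\uu$, and we take the infimum over $\uu$.
\end{proof}

We can now prove the main theorem. In almost sure statements, the policies for all horizons are run on the same weather sequence.

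\begin{theorem}
\label{th:main}
For every chain and all $\gamma$, $N$, and $T$, we have $\opn\le\ohd$. Suppose further that $\mathcal{M}_\XX$ is ergodic, \eqref{eq:bounded} holds, $N=\rho T$, and $\gamma>\alpha$. Then the per-round form of~\eqref{eq:pen} is an asymptotically exact relaxation of that of~\eqref{eq:hard}, in the following sense.
\begin{enumerate}
\item[(i)] The values satisfy $(\ohd-\opn)/T=O(T^{-1/4})$. Hence every optimum of~\eqref{eq:hard}, including the policy of Proposition~\ref{prop:policy}, is optimal for~\eqref{eq:pen} up to $O(T^{-1/4})$ per round.
\item[(ii)] Every optimum $\uu^\star$ of~\eqref{eq:pen} satisfies $|r(\uu^\star)-\ohd|/T=O(T^{-1/4})$ and $\gamma\E[D(\uu^\star)]/T=O(T^{-1/4})$. Moreover, $\liminf_{T\to\infty}S(\uu^\star)/T\le\rho$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A policy that is feasible for~\eqref{eq:hard} pays no penalty, so $\opn\le\ohd$. Under the further assumptions, Lemma~\ref{lem:pen} and Theorem~\ref{th:budget} give
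\[
\oex(N+2)+\frac\gamma2\E[D(\uu^\star)]\ \le\ r(\uu^\star)+\gamma\E[D(\uu^\star)]\ =\ \opn\ \le\ \ohd\ \le\ \oex(N+2)+O(T^{3/4}).
\]
All three estimates follow. In particular $\E[D(\uu^\star)]/T\to0$, so Fatou's lemma gives $\liminf D(\uu^\star)/T=0$ almost surely.
\end{proof}

The optimal values are deterministic. In \citep{LL}, the qualifier ``almost surely'' comes from the per-round budget constraint $\lim S/T\le\rho$, which is considered there for policies whose limiting frequency exists. The optima in (i) meet the budget on every path. By (ii), the optima of~\eqref{eq:pen} almost surely meet the per-round constraint whenever this limit exists.

\subsection{Realized Costs}
\label{sec:paths}

The proof of the main theorem is complete. As a supplement, we show that if the wildfire costs $A_t$ are uniformly bounded, then realized costs can replace expected costs in Theorem~\ref{th:main}, and $\limsup$ can replace $\liminf$. We use the inequality of \citet{Azuma}: a sum $M$ of $n$ martingale differences, each at most $L$ in absolute value, satisfies $\Pr[|M|>z]\le2\exp(-z^2/(2nL^2))$.

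\begin{lemma}
\label{lem:path}
Suppose $\mathcal{M}_\XX$ is ergodic and $\sup_tA_t<\infty$. For each $T$, let $\uu$ be a policy, let $\psi$ be a real function on $\{0,\ldots,T\}$, and let $o_\psi$ be the minimum of $\E[C+\psi(S)]$ over all policies. Then, almost surely, for all large $T$,
\[
C(\uu)+\psi(S(\uu))\ge o_\psi-T^{3/4}.
\]
If each $\uu$ attains the minimum, then also $C(\uu)+\psi(S(\uu))\le o_\psi+T^{3/4}$ for all large $T$, almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Condition on the seed; an optimal policy stays optimal for almost every seed. Set $Z_0=o_\psi$. For $1\le t\le T+1$, let $Z_t$ be the least conditional expectation of $C+\psi(S)$, given $\XX_1,\ldots,\XX_t$, that is achievable once $u_1,\ldots,u_{t-1}$ are fixed. Let $\bar Z_t=\E[Z_t\mid\XX_1,\ldots,\XX_{t-1}]$. Fixing one more decision cannot help, so $Z_{t-1}\le\bar Z_t$. Summing gives
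\[
C(\uu)+\psi(S(\uu))=Z_{T+1}\ge o_\psi+M,\qquad M=\sum_{t=1}^{T+1}(Z_t-\bar Z_t).
\]
If $\uu$ is optimal, the two sides have the same mean and are therefore equal almost surely.

To bound the terms of $M$, fix $\XX_1,\ldots,\XX_{t-1}$ and compare two values $\xx$ and $\xx'$ of $\XX_t$. An operator at $\xx'$ can simulate a chain from $\xx$ that moves independently of the weather until the two meet and follows the weather afterwards. The operator can then take the decisions that are optimal for the simulated chain. With identical decisions, the true and simulated totals differ only in the wildfire terms before the meeting. Two independent copies of $\mathcal{M}_\XX$ form a finite irreducible chain, so the expected meeting time is at most a constant $\tau\ge1$. By symmetry, the two values of $Z_t$ differ by at most $L=\tau\sup_tA_t$, and hence $|Z_t-\bar Z_t|\le L$.

Azuma's inequality now makes $\Pr[|M|>T^{3/4}]$ summable in $T$, and the Borel--Cantelli lemma finishes the proof.
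\end{proof}

\begin{theorem}
\label{th:path}
In addition to the assumptions of Theorem~\ref{th:main}, suppose $\sup_tA_t<\infty$. Let $\uu^\star$ and $\uu^\circ$ be optima of~\eqref{eq:pen} and~\eqref{eq:hard}. Then, almost surely as $T\to\infty$,
\[
C(\uu^\star)=\opn+O(T^{3/4}),\qquad C(\uu^\circ)=\opn+O(T^{3/4}),\qquad \gamma D(\uu^\star)=O(T^{3/4}).
\]
In particular, $\limsup_{T\to\infty}S(\uu^\star)/T\le\rho$ almost surely.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:path}]
Apply Lemma~\ref{lem:path} to $\uu^\star$, first with $\psi(S)=\gamma\max\{0,S-N\}$ and then with $\psi/2$. By Lemma~\ref{lem:pen} and Theorem~\ref{th:budget}, $o_{\psi/2}\ge\oex(N+2)\ge\opn-O(T^{3/4})$. Almost surely, for large $T$, we obtain
\[
|C(\uu^\star)+\gamma D(\uu^\star)-\opn|\le T^{3/4},\qquad C(\uu^\star)+\frac\gamma2D(\uu^\star)\ge\opn-O(T^{3/4}).
\]
Subtracting gives the bound on $\gamma D(\uu^\star)$, and the estimate of $C(\uu^\star)$ follows. For $\uu^\circ$, take $\psi(S)=KT\cdot\mathbf{1}\{S>N\}$. By~\eqref{eq:stop}, $\uu^\circ$ attains $o_\psi=\ohd$. Lemma~\ref{lem:path} and Theorem~\ref{th:main}(i) then give the estimate of $C(\uu^\circ)$.
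\end{proof}

\section{Examples}
\label{sec:ex}

We now show that the relaxation need not be exact at a finite horizon, and that~\eqref{eq:bounded} cannot be dropped.

Let $Y_1,Y_2,\ldots$ be independent fair bits, and let $\XX_t=(Y_t,Y_{t+1})$ and $f_t(\XX_t)=Y_t$. This chain is ergodic and stationary. Take $T$ even, $N=T/2$, $\gamma=1/2$, $s_{1,t}=s_{2,t}=1$, $a_t=3$, and $A_t=5+w_t$ with $w_t\ge1$. Let $\yy$ be the policy $y_t=Y_{t+1}$, which shuts off exactly on the risky days. Changing one decision alters the total switching cost by at most $2$, so every policy satisfies
\[
C(\uu)\ge C(\yy)+\sum_{t:\ y_t=1,\ u_t=0}w_{t+1}.
\]
The sum has at least $D(\yy)-D(\uu)$ terms. Since $S(\yy)$ is binomial with mean $N$, we have $\oex(N)=\oex(T)=r(\yy)$, so $\alpha=0<\gamma$. Also, $\delta=\E[D(\yy)]$ is of order $\sqrt T$.

\paragraph*{Constant costs.}
Let $w_t=1$. Then $\yy$ is optimal for~\eqref{eq:pen}, and
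\[
\opn=\oex(N)+\delta/2,\qquad \ohd\ge\oex(N)+\delta.
\]
Thus $\gamma>\alpha$ does not imply $\opn=\oex(N)$, contrary to \citep[Lemma~1]{LL}. Moreover, the rate in Theorem~\ref{th:main}(i) cannot be improved beyond $T^{-1/2}$.

\paragraph*{Growing costs.}
Let $w_t=t^2$, which violates~\eqref{eq:bounded}. Then $\ohd\ge r(\yy)+\E[D(\yy)^3]/3\ge r(\yy)+\delta^3/3$, whereas $\opn\le r(\yy)+\delta/2$. The per-round gap tends to infinity.

\section{Conclusion}
\label{sec:conc}

We have given a short proof that the penalized and hard-budget PSPS problems are asymptotically equivalent when the weather is ergodic, the per-round cost is bounded, $N=\rho T$, and $\gamma>\alpha$. Both optimal values lie within $O(T^{3/4})$ of the value of an expected budget of $N+2$. The proof of this fact uses only that the daily cost is a nonnegative function of $(u_{t-1},u_t,\XX_{t+1})$ satisfying~\eqref{eq:bounded}. It therefore also allows, e.g., a final re-energization charge. We have not determined the worst-case order of the per-round gap, which lies between $T^{-1/2}$ and $T^{-1/4}$.

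\begin{thebibliography}{99}
\small

\bibitem[Arlotto et al.(2014)]{AGS}
Arlotto A, Gans N, Steele JM (2014) Markov decision problems where means bound variances. \emph{Operations Research} 62(4):864--875.

\bibitem[Arlotto and Gurvich(2019)]{AG}
Arlotto A, Gurvich I (2019) Uniformly bounded regret in the multisecretary problem. \emph{Stochastic Systems} 9(3):231--260.

\bibitem[Azuma(1967)]{Azuma}
Azuma K (1967) Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal} 19(3):357--367.

\bibitem[Bernstein(1927)]{Bernstein}
Bernstein S (1927) Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes. \emph{Mathematische Annalen} 97:1--59.

\bibitem[Chen(2026)]{Chen}
Chen Z (2026) Online resource allocation with an endogenous Markov state: Fewer LP solves earn more. arXiv:2610.09577.

\bibitem[Gallego and van Ryzin(1994)]{GvR}
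Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. \emph{Management Science} 40(8):999--1020.

\bibitem[Gao et al.(2025)]{GGPS}
Gao Z, Gergatsouli E, Patton K, Singla S (2025) Online combinatorial optimization with graphical dependencies. arXiv:2507.16031.

\bibitem[Hajiaghayi et al.(2007)]{HKS}
Hajiaghayi MT, Kleinberg R, Sandholm T (2007) Automated online mechanism design and prophet inequalities. \emph{Proceedings of AAAI}, 58--65.

\bibitem[Lesage-Landry et al.(2023)]{LL}
Lesage-Landry A, Pellerin F, Callaway DS, Taylor JA (2023) Optimally scheduling public safety power shutoffs. \emph{Stochastic Systems}, doi:10.1287/stsy.2022.0004. arXiv:2203.02861.

\bibitem[Levin and Peres(2017)]{LP}
Levin DA, Peres Y (2017) \emph{Markov Chains and Mixing Times}, 2nd ed. (American Mathematical Society).

\bibitem[Li et al.(2025)]{LRT}
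Li W, Rusmevichientong P, Topaloglu H (2025) Revenue management with calendar-aware and dependent demands: Asymptotically tight fluid approximations. \emph{Operations Research} 73(3):1260--1272.

\bibitem[Mandl(1974)]{Mandl}
Mandl P (1974) Estimation and control in Markov chains. \emph{Advances in Applied Probability} 6(1):40--60.

\bibitem[Ross and Varadarajan(1989)]{RV}
Ross KW, Varadarajan R (1989) Markov decision processes with sample path constraints: The communicating case. \emph{Operations Research} 37(5):780--790.

\bibitem[Sinclair(1986)]{Sinclair}
Sinclair M (1986) An exact penalty function approach for nonlinear integer programming problems. \emph{European Journal of Operational Research} 27(1):50--56.

\end{thebibliography}

\end{document}
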